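# Implicit solution functions of linear complementarity constraints: exact conditions for regularization and continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that, for a $P_0$-matrix $M$, the Tikhonov regularized solutions of the linear complementarity problem (LCP) converge for every feasible constant vector if and only if $M$ is a $Q_0$-matrix. Solution sets may be unbounded, and no monotonicity or Z property is used. The method extends to continuous $P_0$-functions: if all strictly feasible problems obtained by shifting the lower bound and the constant vector are solvable, then each of them has a bounded solution set and bounded regularized solutions. For an arbitrary square matrix, we give a finite criterion for the existence of a continuous solution function on the whole cone of feasible constant vectors, and show that every such function is Lipschitz. For $P_0$-matrices, the criterion is equivalent to a uniform linear rate of regularization. In contrast, existence of a continuous solution function is undecidable when the constant vector is a given affine function of three variables.

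**Keywords** Linear complementarity problem · $P_0$-matrix · $Q_0$-matrix · Tikhonov regularization · Continuous selection

**Mathematics Subject Classification** 90C31 · 90C33

## 1 Introduction

Mathematical programs with equilibrium constraints and differential complementarity systems contain linear complementarity constraints (LCC)

$$0 \le y \perp q(x)+My \ge 0, \tag{1.1}$$

where $M\in R^{m\times m}$ and $q:R^n\to R^m$. A basic way to treat such problems is to replace (1.1) by a function $y(x)$. This gives an optimization problem in $x$ alone, or an ordinary differential equation [3,4]. When (1.1) has several solutions, one needs a rule that selects one of them, and one needs to know whether the selection is continuous.

For a fixed vector $q$, we denote (1.1) by LCP$(q,M)$. Let

$$\mathcal K=\{q \mid \exists\, y\ge0,\ q+My\ge0\},\qquad \mathcal S=\{q\mid \text{LCP}(q,M)\text{ has a solution}\}.$$

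The set $\mathcal K$ of feasible vectors is a convex polyhedral cone. Its interior consists of the strictly feasible vectors, those with $q+My>0$ for some $y\geq0$. A *solution function* is a map $s:\mathcal K\to R^m$ such that $s(q)$ solves LCP$(q,M)$ for every $q\in\mathcal K$. It gives the implicit solution function $y(x)=s(q(x))$ of (1.1).

We call $M$ a $P_0$-matrix (P-matrix) if its principal minors are nonnegative (positive), a Z-matrix if it has no positive off-diagonal entry, and a $Q_0$-matrix if $\mathcal S=\mathcal K$. The regularized problem LCP$(q,M+\mu I)$ has a unique solution $y_\mu(q)$ for all $q$ and all $\mu>0$ exactly when $M$ is a $P_0$-matrix [5]. The natural candidate for a solution function is then

$$y(q)=\lim_{\mu\downarrow0}y_\mu(q). \tag{1.2}$$

It is known that this limit exists for solvable problems with a positive semi-definite matrix [5, Theorem 5.6.2]. It also exists for $P_0$-matrix problems whose solution set is nonempty and bounded [8,12,16]. Zhao and Li [18] proved boundedness of a related regularized path for solvable $P_*$ problems. Chen and Xiang [3] showed that, for a $P_0$ and Z matrix, (1.2) exists on $\mathcal K$ and is the least element solution, and that the convergence is linear with a constant independent of $q$. The results that allow unbounded solution sets rely on a monotonicity inequality or on the order structure of Z-matrices.

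In this paper, we determine exactly when (1.2) defines a solution function and when a continuous solution function exists.

Our first main result, Theorem 3.1, says that for a $P_0$-matrix the limit (1.2) exists on $\mathcal K$ if and only if $M$ is a $Q_0$-matrix. Thus regularization produces a solution function whenever there is one at all. In that case

$$\|y_\mu(q)\|\le\Lambda\|q\|\quad\text{for all } q\in\mathcal K,\ 0<\mu\le1,$$

with an explicit constant $\Lambda$. The class of $P_0$ and $Q_0$ matrices contains the positive semi-definite matrices, the $P_0$ and Z matrices, and all row sufficient matrices [6]. Aganagić and Cottle [2] characterized this class and showed that Lemke's method processes it. Theorem 3.1 is the corresponding result for regularization. Its proof raises the lower bounds of the variables one at a time, and we develop this argument for nonlinear $P_0$-functions in Sect. 2.

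Our second main result, Theorem 4.1, applies to every square matrix. A continuous solution function on $\mathcal K$ exists if and only if some family of complementary bases is closed under principal pivots, in a sense defined in Sect. 4. This explains the continuity of the P-matrix solution and of the Z-matrix least element solution by one criterion. For $P_0$-matrices, we show that the criterion describes exactly the range of validity of a uniform error estimate like that of [3]. We also show that no algorithm decides the analogous question for a given affine map $q(x)=p+Nx$ on $R^3$.

In Sect. 5, for $P_0$ and $Q_0$ matrices, we derive an error bound for inexact regularization and a polynomial-time reduction of the LCP to a single P-matrix LCP.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm. We write $e$ for the vector of ones, $e_i$ for a unit vector and $e_J$ for the indicator vector of an index set $J$. We put $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The letter $D$ denotes a matrix $\mathrm{diag}(d_1,\dots,d_m)$, and $D>0$ means that all $d_i>0$.

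## 2 $F$ is a $P_0$-function

In this section, $F:R^m\to R^m$ is a continuous $P_0$-function. This means that for any $y\ne z$ there is an index $i$ with

$$y_i\ne z_i\quad\text{and}\quad (y_i-z_i)(F_i(y)-F_i(z))\ge0. \tag{2.1}$$

The map $F(y)=My$ has this property if and only if $M$ is a $P_0$-matrix [5].

For $a\in R^m_+$ and $q\in R^m$, let CP$(a,q)$ be the problem

$$0\le y-a\perp F(y)+q\ge0.$$

A point $y\ge a$ is feasible if $F(y)+q\ge0$, and strictly feasible if $F(y)+q>0$. The regularized problem is

$$0\le y-a\perp F(y)+q+D(y-a)\ge0. \tag{2.2}$$

For a continuous $P_0$-function $G$ on $R^m$, the problem $0\le v\perp G(v)+v\ge0$ has exactly one solution [8,12]. Taking $G(v)=D^{-1}(F(a+v)+q)$, we see that (2.2) has a unique solution $y_D(a,q)$ for $D>0$. Every accumulation point of $y_D(a,q)$ as $D\to0$ solves CP$(a,q)$.

The first theorem shows that, under strict feasibility, existence of solutions already forces their boundedness.

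**Theorem 2.1** *Let $F$ be a continuous $P_0$-function. The following statements, in which $a\in R^m_+$ and $q\in R^m$ both vary, are equivalent.*

(i) *Every strictly feasible CP$(a,q)$ has a solution.*

(ii) *Every strictly feasible CP$(a,q)$ has a nonempty compact solution set.*

(iii) *For every strictly feasible CP$(a,q)$, the set $\{y_D(a,q)\mid 0<D\le I\}$ is bounded.*

*Proof* Each of (ii) and (iii) implies (i). Assume (i), and let CP$(a,q)$ be strictly feasible. It suffices to show that the solutions of (2.2), taken over all $0\le D\le I$, form a bounded set.

Suppose that $\{z^k\}$ is an unbounded sequence of such solutions. Passing to a subsequence, we find a nonempty index set $A$ such that $z^k_i\to\infty$ for $i\in A$, while $z_i^k$ has a finite limit $z_i$ for $i\notin A$. By (2.2), there is $c>0$ such that, for all $k$,

$$F_i(z^k)+q_i\le0\ \text{ if } z_i^k>a_i,\qquad F_i(z^k)+q_i+c\ge2\ \text{ if } i\notin A. \tag{2.3}$$

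Choose $\epsilon\in(0,1)$ such that CP$(a,q-\epsilon e)$ is strictly feasible. For an index set $T$ disjoint from $A$, define

$$a_i(T)=\begin{cases}z_i,& i\in T,\\ a_i,& i\notin T,\end{cases}\qquad q(T)=q+c\,e_T-2^{-|T|}\epsilon e.$$

The problem CP$(a(T),q(T))$ is strictly feasible for $T=\emptyset$. Take a largest $T$ for which it is strictly feasible, and let $y$ be a solution, which exists by (i).

If $y_j\ge z_j$ for some $j\notin A\cup T$, then $y\ge a(T\cup\{j\})$. Since $q(T\cup\{j\})>q(T)$, the point $y$ would be strictly feasible for the problem given by $T\cup\{j\}$. This contradicts the choice of $T$. Hence, for large $k$,

$$z_i^k>y_i\ge a_i\quad\text{for all } i\notin T. \tag{2.4}$$

Let $E=\{i\in T\mid y_i=z_i\}$. Let $y^k$ agree with $z^k$ on $E$ and with $y$ elsewhere. Then $y^k\to y$.

For $i\notin T$, we have $F_i(y)+q_i\ge2^{-|T|}\epsilon>0$. By (2.3), (2.4) and continuity, for large $k$,

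$$y_i^k<z_i^k\quad\text{and}\quad F_i(y^k)>F_i(z^k).$$

For $i\in T\setminus E$, we have $y_i>z_i$, so complementarity gives $F_i(y)+q_i+c=2^{-|T|}\epsilon<1$. By (2.3), for large $k$,

$$y_i^k>z_i^k\quad\text{and}\quad F_i(y^k)<F_i(z^k).$$

The vectors $y^k$ and $z^k$ agree on $E$ and differ on $A$. They therefore violate (2.1). ∎

To treat problems that are only feasible, we need a comparison that involves no limit.

**Lemma 2.1** *Let $D>0$, $\eta>0$, $z=y_D(a,q)$ and $J=\{i\mid z_i>a_i\}$. For $T\subseteq J$, let $a(T)$ agree with $z$ on $T$ and with $a$ elsewhere, and put*

$$q(T)=q+D(a(T)-a)+\eta\,(e-e_{J\setminus T}).$$

*If $T\ne J$ and $y$ solves CP$(a(T),q(T))$, then $y_j>z_j$ for some $j\in J\setminus T$. For this $j$, the point $y$ is feasible for CP$(a(T\cup\{j\}),q(T\cup\{j\}))$.*

*Proof* From (2.2), we obtain

$$F_i(z)+q_i(T)<0\quad\text{for } i\in J\setminus T,$$

$$z_i=a_i(T),\quad F_i(z)+q_i(T)\ge\eta\quad\text{for } i\notin J\setminus T.$$

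In particular $y\ne z$. Let $j$ be an index satisfying (2.1). If $j\notin J\setminus T$, then $y_j>z_j=a_j(T)$ and

$$F_j(y)+q_j(T)=0<F_j(z)+q_j(T),$$

contrary to (2.1). Thus $j\in J\setminus T$. Then $F_j(y)>F_j(z)$, and (2.1) gives $y_j>z_j$. The last assertion follows from $q(T\cup\{j\})\ge q(T)$. ∎

We call CP$(a,q)$ *$r$-feasible* if $\|q\|\le r$ and it has a feasible point of norm at most $r$.

**Theorem 2.2** *Let $F$ be a continuous $P_0$-function. The following statements are equivalent.*

(i) *For every $r>0$ there is $\omega(r)$ such that each $r$-feasible CP$(a,q)$ has at least one solution of norm at most $\omega(r)$.*

(ii) *For every $r>0$, the vectors $y_D(a,q)$ are bounded uniformly over all $r$-feasible CP$(a,q)$ and all $0<D\le I$.*

*Proof* Letting $D\to0$ shows that (ii) implies (i).

Assume (i), and apply Lemma 2.1 with $\eta=1$ to an $r$-feasible problem. Put $r_0=r+1$ and $r_{t+1}=r+1+\omega(r_t)$. The problem given by $T=\emptyset$ is $r_0$-feasible.

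Suppose that $T\ne J$ gives an $r_t$-feasible problem. Choose a solution $y$ with $\|y\|\le\omega(r_t)$. By Lemma 2.1, $y$ is feasible for the problem given by some larger set $T'=T\cup\{j\}$. Since $0\le a\le a(T')\le y$, we have $\|q(T')\|\le r_{t+1}$. Hence this problem is $r_{t+1}$-feasible.

After $|J|$ steps we reach $a(J)=z$. Therefore $\|z\|\le\max(r_0,\dots,r_m)$. ∎

**Remark 2.1** Condition (i) of Theorem 2.1 holds for continuous monotone functions [11]. Condition (i) of Theorem 2.2 holds for continuous Z-functions with $\omega(r)=r$, by the least element property [17]. Comparing two points through (2.1) is classical. Aganagić and Cottle [1] proved an early result of the present type: a $P_0$-matrix with $\mathcal S=R^m$ has bounded solution sets. The additional step here is the successive raising of lower bounds, which keeps the comparison problems feasible.

The next example shows that the hypotheses cannot be weakened in two obvious ways.

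**Example 2.1** In both functions below, $F_2$ is a nondecreasing function of $y_2$ alone and $F_1$ is nondecreasing in $y_1$. Hence both are $P_0$-functions.

Let $F(y)=(|y_2-1|y_1,\ (y_2-2)^+)$. Every CP$(0,q)$ has a solution, with $y_2=0$ if $q_2\ge0$ and $y_2=2-q_2$ otherwise. However, the strictly feasible problem CP$(0,0)$ has the solutions $(t,1)$ for all $t\ge0$. Thus $a$ cannot be fixed in Theorem 2.1.

Next let $F(y)=(\sqrt t\,\min(0,ty_1-1),\ y_2-1)$, where $t=(1-y_2)^+$. For each $y_2$, the function $F_1(\cdot,y_2)$ attains its maximum $0$. It follows that every feasible CP$(a,q)$ is solvable. The problem CP$(0,0)$ is feasible, but for $D=\mu I$ its regularized solution has $t=\mu/(1+\mu)$ and

$$y_1=\frac{\sqrt t}{\mu+t^{3/2}}\to\infty.$$

Thus the bound $\omega(r)$ cannot be omitted in Theorem 2.2.

## 3 $M$ is a $P_0$ and $Q_0$ matrix

We now take $F(y)=My$, for which a bound on some solution is automatic.

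For an index set $J$, let $C_J$ be the matrix whose $i$th column is $-Me_i$ if $i\in J$ and $e_i$ otherwise. Let $\mathcal C_J=C_JR^m_+$. The set $\mathcal S$ is the union of the complementary cones $\mathcal C_J$, and so it is closed. Define

$$H=\max\|(B^TB)^{-1}B^T\|,$$

where $B$ ranges over the matrices formed by linearly independent columns of $(I,-M)$. By Carathéodory's theorem, each $q\in\mathcal C_J$ is a nonnegative combination of independent columns of $C_J$. Hence

$$\text{for each } q\in\mathcal S,\ \text{LCP}(q,M)\text{ has a solution } y \text{ with } \|y\|\le H\|q\|. \tag{3.1}$$

For $D>0$, we write $y_D(q)$ for the solution of LCP$(q,M+D)$.

**Theorem 3.1** *Let $M$ be a $P_0$-matrix. The following statements are equivalent.*

(i) *$M$ is a $Q_0$-matrix.*

(ii) *For every $q\in\mathcal K$ and every $D>0$,*

$$\|y_D(q)\|\le H\,(1+H\|M+D\|)^{m-1}\|q\|. \tag{3.2}$$

(iii) *For every $q\in\mathcal K$, $y_\mu(q)$ converges as $\mu\downarrow0$.*

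(iv) *For every $q\in\mathcal S$, $y_D(q)$ remains bounded as $D\to0$ through positive diagonal matrices.*

(v) *For every $q\in\mathrm{int}\,\mathcal K$, the solution set of LCP$(q,M)$ is nonempty and bounded.*

*In this case (1.2) is a solution function, and $\|y_\mu(q)-y(q)\|=O(\mu)$ for each fixed $q\in\mathcal K$.*

*Proof* (i) ⇒ (ii). Apply Lemma 2.1 with $a=0$ and $z=y_D(q)$. The substitution $v=y-a(T)$ turns CP$(a(T),q(T))$ into the LCP with matrix $M$ and constant vector

$$q+(M+D)a(T)+\eta\,(e-e_{J\setminus T}).$$

This problem is feasible for $T=\emptyset$. Put $\rho=H(\|q\|+\eta)$ and $\beta=H\|M+D\|$.

Suppose the problem is feasible for some $T\ne J$. By (i) and (3.1), it has a solution with

$$\|y-a(T)\|\le\rho+\beta\|a(T)\|.$$

Lemma 2.1 gives $j\in J\setminus T$ such that the problem for $T\cup\{j\}$ is feasible. Since $a_j(T)=0$, it also gives

$$z_j<y_j\le\rho+\beta\|a(T)\|.$$

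By induction, the nonempty sets $T$ obtained in this way satisfy $\|a(T)\|\le\rho(1+\beta)^{|T|-1}$. The process ends with $a(J)=z$. Letting $\eta\downarrow0$ proves (3.2).

(ii) ⇒ (iii). For each $J$, define $y$ by $y_J=-(M_{JJ}+\mu I)^{-1}q_J$ and $y_i=0$ for $i\notin J$. The entries of $y$ and of $q+(M+\mu I)y$ are rational functions of $\mu$. These finitely many functions all have constant sign on some interval $(0,\bar\mu)$. Hence a single $J$ gives $y_\mu(q)$ on the whole interval. A rational function that is bounded as $\mu\downarrow0$ has no pole at $0$. This proves convergence with error $O(\mu)$; compare [16].

(iii) ⇒ (i). The limit solves LCP$(q,M)$.

(i) ⇔ (v). If (i) holds, every feasible CP$(a,q)$ is solvable, and Theorem 2.1 gives (v). If (v) holds, the closed set $\mathcal S$ contains $\mathrm{int}\,\mathcal K$, and thus contains $\mathcal K$.

Since (ii) implies (iv), it remains to prove (iv) ⇒ (i). We claim that $\mathcal S+R^m_+\subseteq\mathcal S$. Otherwise, because $\mathcal S$ is closed, there are $q\in\mathcal S$, an index $i$ and $\tau>0$ such that

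$$q+te_i\notin\mathcal S\quad\text{for }0<t\le\tau. \tag{3.3}$$

By (iv), there are $\delta,r>0$ such that $\|y_D(q)\|\le r$ for $0<D\le\delta I$. Fix $d_i=\min(\delta,\tau/r)$, and let the other diagonal entries tend to zero. An accumulation point $y$ of $y_D(q)$ solves LCP$(q+d_iy_ie_i,M)$, and $d_iy_i\le\tau$. By (3.3), $y_i=0$. But then $y$ also solves LCP$(q+\tau e_i,M)$, which contradicts (3.3). This proves the claim.

Any $q\in\mathcal K$ satisfies $q\ge-M\hat y$ for some $\hat y\ge0$. Since $\hat y$ solves LCP$(-M\hat y,M)$, the claim yields $q\in\mathcal S$. ∎

Put $\Lambda=H(1+H(\|M\|+1))^{m-1}$.

**Corollary 3.1** *Let $M$ be a $P_0$ and $Q_0$ matrix, and let $0<\mu\le1$. If LCP$(q,M)$ is solvable, then $\|y_\mu(q)\|\le\Lambda\|q\|$. Otherwise $\|y_\mu(q)\|\ge\mathrm{dist}(q,\mathcal K)/\mu>0$.*

*Proof* The first bound follows from (3.2). The second follows from $q+\mu y_\mu(q)\in\mathcal K$ and $\mathcal K=\mathcal S$. ∎

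The following example shows why statement (iv), which concerns only solvable problems, uses all positive diagonal matrices.

**Example 3.1** Let

$$M=\begin{pmatrix}0&1\\0&1\end{pmatrix}.$$

Then $\mathcal K=R^2$ and $\mathcal S=\{q\mid q_1+q_2^-\ge0\}$, so this $P_0$-matrix is not a $Q_0$-matrix. The regularized solution is

$$y_2=\frac{q_2^-}{1+d_2},\qquad y_1=\frac{(q_1+y_2)^-}{d_1}.$$

For $q\in\mathcal S$, we get $y_1\le(d_2/d_1)y_2$, with equality at $q=(-1,-1)^T$. Hence (iv) fails, although $y_\mu(q)$ is bounded for every $q\in\mathcal S$.

## 4 $M$ admits a continuous solution function

In this section, $M$ is at first an arbitrary square matrix. We call an index set $J$ a *basis* if $\det M_{JJ}\ne0$, where the empty determinant is $1$. For a basis $J$, let $y^J(q)$ be equal to $-M_{JJ}^{-1}q_J$ on $J$ and to zero elsewhere. Following [3], we use the constant

$$\Gamma=\max\{\|M_{JJ}^{-1}\|\mid J\text{ is a nonempty basis}\},$$

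and set $\Gamma=0$ if there is no such $J$.

The dual cone of $\mathcal K$ is $\mathcal K^*=\{u\ge0\mid M^Tu\le0\}$. A vector $q\in\mathcal K$ lies on the boundary of $\mathcal K$ if and only if $u^Tq=0$ for some nonzero $u\in\mathcal K^*$.

Let $u_{J,k}^T$ be the $k$th row of $C_J^{-1}$. Let $J^k$ be obtained from $J$ by adding $k$ if $k\notin J$ and deleting it otherwise. If $c$ is the $k$th column of $C_{J^k}$, then Cramer's rule and $\det C_J=(-1)^{|J|}\det M_{JJ}$ give

$$u_{J,k}^Tc=-\frac{\det M_{J^kJ^k}}{\det M_{JJ}}. \tag{4.1}$$

We call a nonempty family $\mathcal B$ of bases *closed* if, for each $J\in\mathcal B$ and each $k$, one of the following holds:

(a) $J^k\in\mathcal B$, and $\det M_{J^kJ^k}$ has the same sign as $\det M_{JJ}$;

(b) $u_{J,k}\in\mathcal K^*$.

In terms of the principal pivot transform at $J$, each row either has a positive diagonal entry whose pivot stays in $\mathcal B$, or has no positive entry.

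**Theorem 4.1** *A square matrix $M$ has a continuous solution function on $\mathcal K$ if and only if it has a closed family of bases. Every continuous solution function $s$ on $\mathcal K$ is piecewise linear and satisfies*

$$\|s(q)-s(q')\|\le\Gamma\|q-q'\|\quad\text{for } q,q'\in\mathcal K. \tag{4.2}$$

*Proof* Let $\Phi(z)=z^--Mz^+$. The solutions $y$ of LCP$(q,M)$ correspond one-to-one to the solutions of $\Phi(z)=q$, through $y=z^+$ and $z=y-(q+My)$. Let $O_J$ be the closed orthant in which $z_i\ge0$ for $i\in J$ and $z_i\le0$ otherwise. On $O_J$, we have $\Phi(z)=C_J|z|$.

First, let $s$ be a continuous selection of solutions on $\mathrm{int}\,\mathcal K$, and put $\zeta(q)=s(q)-q-Ms(q)$. Since $\Phi(\zeta(q))=q$, the map $\zeta$ is injective. By invariance of domain, $\Omega=\zeta(\mathrm{int}\,\mathcal K)$ is open. It is also relatively closed in $\Phi^{-1}(\mathrm{int}\,\mathcal K)$, where it is defined by $\zeta(\Phi(z))=z$. Moreover, $\Phi$ is injective on $\Omega$.

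Let $\mathcal B$ be the nonempty family of sets $J$ for which $\Omega$ meets $\mathrm{int}\,O_J$. Injectivity shows that each $J\in\mathcal B$ is a basis. Hence $\Phi(\mathrm{int}\,O_J)\subseteq\mathrm{int}\,\mathcal K$, and connectedness gives $\mathrm{int}\,O_J\subseteq\Omega$.

It follows that the cones $\mathcal C_J$, $J\in\mathcal B$, cover $\mathrm{int}\,\mathcal K$, and that $s=y^J$ on $\mathcal C_J\cap\mathrm{int}\,\mathcal K$. Dividing a segment into finitely many parts, each contained in one cone, we obtain (4.2) on $\mathrm{int}\,\mathcal K$. Therefore $s$ has a unique continuous extension to $\mathcal K$. The extension is a piecewise linear solution function and satisfies (4.2).

Now we show that $\mathcal B$ is closed. Given $J\in\mathcal B$ and $k$, choose $z\in O_J$ whose only zero entry is $z_k$, and let $q=\Phi(z)$.

If $q$ is on the boundary of $\mathcal K$, take a nonzero $u\in\mathcal K^*$ with $u^Tq=0$. Since $u^TC_J\ge0$, the vector $u$ is orthogonal to all columns of $C_J$ except the $k$th. Thus it is a positive multiple of $u_{J,k}$, and (b) holds.

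If $q\in\mathrm{int}\,\mathcal K$, then $z\in\Omega$, and so $J^k\in\mathcal B$. Suppose the two determinants in (4.1) had opposite signs. Then, for small $t>0$, the vector $q+tc$ would be interior to both $\mathcal C_J$ and $\mathcal C_{J^k}$. This contradicts injectivity on $\Omega$. Hence (a) holds.

Conversely, let $\mathcal B$ be a closed family, and consider the nonempty set

$$W=\Phi^{-1}(\mathrm{int}\,\mathcal K)\cap\bigcup_{J\in\mathcal B}O_J.$$

Let $z\in W\cap O_J$ with $J\in\mathcal B$, and put $P=\{i\mid z_i>0\}$ and $E=\{i\mid z_i=0\}$. For $k\in E$, we have $u_{J,k}^T\Phi(z)=0$. As $\Phi(z)$ is interior to $\mathcal K$, alternative (b) is impossible, and (a) holds. Repeating this argument, we find that all sets $P\cup T$ with $T\subseteq E$ belong to $\mathcal B$, and that their principal minors have the same sign.

Thus $W$ is a neighborhood of $z$, and the Schur complement

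$$M_{EE}-M_{EP}M_{PP}^{-1}M_{PE}$$

is a P-matrix. Near $z$, the entries outside $E$ have fixed signs and enter $\Phi$ linearly. Eliminating them reduces the equation $\Phi(\cdot)=q$ to an LCP with this P-matrix. Its solution is unique and continuous in $q$ [5,15]. Hence $\Phi:W\to\mathrm{int}\,\mathcal K$ is a local homeomorphism.

The preimage in $W$ of a compact subset of $\mathrm{int}\,\mathcal K$ is closed in $R^m$. It is bounded because the matrices $C_J$, $J\in\mathcal B$, are nonsingular. So the local homeomorphism is proper, and is therefore a covering map. Since $\mathrm{int}\,\mathcal K$ is convex, the covering has a continuous right inverse $\zeta$. By the first part of the proof, $\zeta^+$ extends to a continuous solution function on $\mathcal K$. ∎

**Remark 4.1** If $\mathcal K=R^m$, then (b) never occurs, and the criterion says that $M$ is a P-matrix. For a Z-matrix, the empty set and the sets $J$ for which $M_{JJ}$ is a nonsingular M-matrix form a closed family. Indeed, if adding $k$ destroys the M-matrix property, then the Schur complement of $M_{JJ}$ in $M_{J^kJ^k}$ is nonpositive, and

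$$u_{J,k}^T=(-M_{kJ}M_{JJ}^{-1},\,1,\,0)$$

satisfies (b). Theorem 4.1 may be viewed as a version with boundary of the partition theorem of Samelson, Thrall and Wesler [15]. For topological arguments concerning piecewise affine bijections of the whole space, see [10].

For $P_0$-matrices, continuity is equivalent to a uniform rate of regularization.

**Theorem 4.2** *Let $M$ be a $P_0$-matrix. The following statements are equivalent.*

(i) *There is a continuous solution function on $\mathcal K$.*

(ii) *LCP$(q,M)$ has exactly one solution for each $q\in\mathrm{int}\,\mathcal K$.*

(iii) *Whenever $M_{JJ}$ is singular, there is a nonzero $u\in\mathcal K^*$ with $u^TC_J=0$.*

(iv) *The limit (1.2) exists on $\mathcal K$, and*

$$\|y(q)-y_\mu(q)\|\le\mu\Gamma\|y_\mu(q)\|\quad\text{for } q\in\mathcal K,\ \mu>0. \tag{4.3}$$

(v) *As $\mu\downarrow0$, the functions $y_\mu$ converge uniformly on bounded subsets of $\mathcal K$.*

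*In this case, (1.2) is the only continuous solution function.*

*Proof* (i) ⇒ (ii). Let $s$ be a continuous solution function, let $q\in\mathrm{int}\,\mathcal K$, and let $\hat y$ solve LCP$(q,M)$. Take a closed ball $U$ about $0$ with $q+U\subseteq\mathcal K$. For small $\mu>0$, the map $h\mapsto\mu(s(q+h)-\hat y)$ sends $U$ into itself. By Brouwer's theorem, it has a fixed point $h$. Both $s(q+h)$ and $\hat y$ solve LCP$(q-\mu\hat y,M+\mu I)$, so they are equal. Hence $h=0$ and $\hat y=s(q)$.

(ii) ⇒ (iii). If $C_J$ is singular, then LCP$(C_Je,M)$ has more than one solution. Thus $u^TC_Je=0$ for some nonzero $u\in\mathcal K^*$. Since $u^TC_J\ge0$, we get $u^TC_J=0$.

(iii) ⇒ (i). We check that the family of all bases is closed. Let $J$ be a basis. If $J^k$ is a basis, both minors are positive, and (a) holds. Otherwise, the vector $u$ given by (iii) for $J^k$ is a positive multiple of $u_{J,k}$, and (b) holds. Now apply Theorem 4.1.

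(i)–(iii) ⇒ (iv). Let $s$ be a continuous solution function. By (ii) and continuity, $s=y^J$ on $\mathcal C_J$ for every basis $J$. Fix $q\in\mathcal K$, and let $J$ be the support of $z=y_\mu(q)$. Then $q+\mu z\in\mathcal C_J$.

If $M_{JJ}$ were singular, the vector $u$ in (iii) would vanish outside $J$ and satisfy $u^Tq=-\mu u^Tz<0$. This contradicts $q\in\mathcal K$. Hence $J$ is a basis, and

$$y_\mu(q)=s(q+\mu y_\mu(q)).$$

By (4.2), $\|s(q)-y_\mu(q)\|\le\mu\Gamma\|y_\mu(q)\|$. For $\mu\Gamma\le1/2$, this gives $\|y_\mu(q)\|\le2\|s(q)\|$. Therefore $y_\mu(q)\to s(q)$, which proves (iv) and the last assertion.

(iv) ⇒ (v). By Theorem 3.1, $M$ is a $Q_0$-matrix. The right-hand side of (4.3) is then at most $\mu\Gamma\Lambda\|q\|$ for $\mu\le1$.

(v) ⇒ (i). Each $y_\mu$ is continuous, and so is the limit, which solves the LCP. ∎

**Remark 4.2** Statement (ii) says that $M$ is a $Q_0$-matrix in the class U of Cottle and Stone [7], and the relation between (ii) and (iii) is in the spirit of their geometric analysis. For a $P_0$ and Z matrix, $0\le y_\mu(q)\le y(q)$, so (4.3) yields Theorem 3.3 of [3] in the maximum norm.

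**Example 4.1** Let

$$M_1=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad M_2=\begin{pmatrix}0&0\\1&1\end{pmatrix}.$$

For $M_1$, the limit (1.2) exists on $\mathcal K=R^2$. Since $M_1$ is not a P-matrix, there is no continuous solution function.

The matrix $M_2$ is neither positive semi-definite nor a Z-matrix, and it satisfies (iii) with $u=e_1$. For $q=(0,-1)^T$, the solution set $\{(t,(1-t)^+)^T\mid t\ge0\}$ is unbounded and nonconvex, and has no least element. Here $y_\mu(q)=(0,1/(1+\mu))^T$ and $\Gamma=1$, so (4.3) is an equality.

Theorem 4.1 concerns all of $\mathcal K$. A particular map $q(x)$ may admit a continuous solution even if the criterion fails. The next theorem shows that this cannot be tested in general.

**Theorem 4.3** *No algorithm decides, from rational $M\in R^{m\times m}$, $N\in R^{m\times3}$ and $p\in R^m$, whether there is a continuous $y:R^3\to R^m$ such that $y(x)$ solves LCP$(p+Nx,M)$ for every $x$. Here $m$ is part of the input. The result remains true for $P_0$-matrices with $\mathcal S=R^m$.*

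*Proof* By the Novikov–Boone theorem, there is a finite simplicial complex $\Delta$ for which no algorithm decides whether a given closed edge path is null-homotopic [14, Chaps. 11, 12]. Realize $\Delta$ in $[0,1]^\nu$ by placing its vertices at unit vectors.

Represent a given path by a rational piecewise linear map $\gamma:\partial U\to\Delta$, where $U=[0,1]^2$. Let $\pi$ be the Euclidean projection of $R^2$ onto $U$, and define

$$\mathcal R=(U\times\Delta)\cup\{(v,\gamma(\pi(v)))\mid v\notin\mathrm{int}\,U\}.$$

This set contains the graph of a continuous map $\xi:R^2\to R^\nu$ if and only if $\gamma$ is null-homotopic.

The set $\mathcal R$ is a computable finite union of rational polyhedra. For each polyhedron, take the maximum of zero and its constraint violations, and let $h(x_1,x_2,\xi)$ be the minimum of these quantities. Then $h\ge0$, and its zero set is $\mathcal R$. Put

$$t=\max(-h,\min(x_3,h)).$$

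We build an LCC from two kinds of blocks. In each, $\ell$ is an affine function of $x$ and of variables from earlier blocks. The block $0\le v\perp v-\ell\ge0$ gives $v=\ell^+$, and so computes maxima and minima. The block

$$0\le v\perp v+v'-1\ge0,\qquad 0\le v'\perp v+v'-1+\ell\ge0 \tag{4.4}$$

gives $v=1$ if $\ell>0$ and $v=0$ if $\ell<0$. If $\ell=0$, its solutions are $v\in[0,1]$, $v'=1-v$.

Use $\nu$ blocks (4.4) with $\ell=0$ to produce a free vector $\xi\in[0,1]^\nu$. Then compute $t$ by scalar blocks, and finish with one block (4.4) with $\ell=t$. The resulting $M$ is block triangular, with diagonal blocks $(1)$ and $M_1$. Hence it is a $P_0$-matrix, and solving block by block shows that $\mathcal S=R^m$.

Suppose there is a continuous solution. If $h>0$ at a point with $x_3=0$, then $t=x_3$ nearby, and the variable $v$ of the last block jumps. Therefore $h=0$ on the plane $x_3=0$, and $\gamma$ is null-homotopic.

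Conversely, if $\gamma$ is null-homotopic, choose a continuous $\xi(x_1,x_2)$ with graph in $\mathcal R$. Then $h=t=0$ everywhere. Taking $(v,v')=(1,0)$ in the last block gives a continuous solution. ∎

## 5 Applications

In this section, we use the uniform bound of Corollary 3.1. In computations, the constant vector may contain errors and the regularized LCP is solved only approximately. The next result shows that, after a small shift, no relation between the error level and $\mu$ is needed.

**Proposition 5.1** *Let $M$ be a $P_0$ and $Q_0$ matrix, let $q\in\mathcal K$, and let $\mathcal Y$ be the solution set of LCP$(q,M)$. Put $\kappa=\|M\|+2$. There are $c>0$ and $\tau\in(0,1]$, depending on $M$ and $q$, with the following property. If $0<\mu\le\tau$, $0\le\delta\le\tau$, $\|\tilde q-q\|\le\delta$ and*

$$\|\min(\tilde y,\ (M+\mu I)\tilde y+\tilde q+\kappa\delta e)\|\le\delta, \tag{5.1}$$

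*then $\mathrm{dist}(\tilde y,\mathcal Y)\le c(\mu+\delta)$.*

*Proof* Let $r$ be the vector inside the norm in (5.1), and let $y=\tilde y-r$. Subtracting $r$ from both arguments of the minimum shows that $y=y_\mu(\hat q)$, where

$$\hat q=\tilde q+\kappa\delta e+(M+(\mu-1)I)r.$$

We have $q\le\hat q\le q+2\kappa\delta e$. Thus $\hat q\in\mathcal K$ and $\|y\|\le\Lambda(\|q\|+2\kappa)$. The vector $y$ solves LCP$(q',M)$ for $q'=\hat q+\mu y$, and

$$\|q'-q\|\le2\kappa\delta+\mu\Lambda(\|q\|+2\kappa).$$

By Robinson's theorem on polyhedral multifunctions [13], there is $c_0$ such that, for $q'$ near $q$, every solution of LCP$(q',M)$ is within $c_0\|q'-q\|$ of $\mathcal Y$. Together with $\|\tilde y-y\|\le\delta$, this proves the result. ∎

Deciding solvability of a $P_0$-matrix LCP is NP-complete [9]. With the $Q_0$ property, the problem is no harder than the P-matrix LCP.

**Proposition 5.2** *For rational $q$ and a rational $P_0$ and $Q_0$ matrix $M$, one can solve LCP$(q,M)$, or show that it is infeasible, in polynomial time with at most one call to an exact solver for the P-matrix LCP.*

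*Proof* Test feasibility by linear programming, and suppose $q\in\mathcal K$. Let $L$ be the input length. By Cramer's rule, $\Lambda\|q\|\le2^{b(L)}$ for a fixed polynomial $b$ with positive integer coefficients. For an index set $J$, consider the linear program

$$\begin{array}{ll}\text{minimize}&\epsilon\\ \text{subject to}& y\ge0,\quad \epsilon\ge0,\\ &-\epsilon\le(q+My)_i\le0\quad (i\in J),\\ &y_i=0,\quad(q+My)_i\ge0\quad (i\notin J).\end{array} \tag{5.2}$$

After enlarging $b$, we may assume that every positive optimal value of such a program exceeds $2^{-b(L)}$.

Call the solver to obtain $y_\mu(q)$ for $\mu=2^{-2b(L)}$, and let $J$ be its support. By Corollary 3.1, $y_\mu(q)$ is feasible for (5.2) with $\epsilon=2^{-b(L)}$. Hence the optimal value is zero. An optimal solution can be found in polynomial time, and it solves LCP$(q,M)$. ∎

## 6 Final remark

For $P_0$-matrices, Tikhonov regularization defines a solution function on the feasible cone exactly when every feasible LCP is solvable. This function is continuous exactly when every strictly feasible LCP is uniquely solvable, and it is then Lipschitz and approximated at a uniform linear rate. For arbitrary matrices, closed families of bases determine whether a continuous solution function exists on the feasible cone.

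We have not described which solution the limit (1.2) selects when there is no continuous solution function. Nor have we characterized the larger class of $P_0$-matrices for which the scalar path $y_\mu(q)$ converges for every solvable $q$. Example 3.1 shows that this class contains matrices that are not $Q_0$.
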